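# Smoothed complexity of enclosing and optimizing analytic implicit functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reduced-space global optimization eliminates $n$ state variables through model equations $\mathbf h(\mathbf z,\mathbf p)=\mathbf b$, in the hope that the cost will be exponential only in the number $d$ of remaining variables. Conditions under which this holds are established. The data are assumed analytic, with size and inverse radius of analyticity at most $H$, and $\mathbf b$ is uniformly distributed in a cube of radius $\sigma$. Suppose that the equations have at most $N$ nonsingular solutions after every small linear perturbation from a fixed cone. Then, for fixed $d$ and with high probability, the volume and the condition number of the solution manifold are polynomial in $n$, $N$, $H$ and $1/\sigma$. Given one solution, its connected component is covered by certified boxes, and the program is solved globally on that component, with tolerance $\epsilon$ in the objective and the inequalities. The number of evaluations and real operations is polynomial in the same quantities, the number of inequalities and $\log(1/\epsilon)$. If the perturbed maps are injective and no solution meets the state bounds, the component is the whole solution set. For $\ell_q$-nonexpansive fixed-point models that map the state box into its interior, no initial solution is needed. Uniqueness without the linear perturbations is not sufficient: the problem is then NP-hard for $d=1$, even with random $\mathbf b$.

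**Keywords:** global optimization; implicit functions; smoothed analysis; quantitative Sard theorem

**AMS Subject Classifications:** 65H10; 65Y20; 90C26

## 1. Introduction

Consider the nonconvex program

$$\min_{(\mathbf z,\mathbf p)\in X\times P} f(\mathbf z,\mathbf p)\quad\text{s.t.}\quad \mathbf g(\mathbf z,\mathbf p)\le\mathbf 0,\quad \mathbf h(\mathbf z,\mathbf p)=\mathbf b, \tag{1}$$

where $X\subset\mathbb R^n$ and $P\subset\mathbb R^d$ are intervals, $\mathbf h$ has $n$ components and $\mathbf g$ has $n_g$. In process models, $n$ is often large and $d$ small. Stuber, Scott and Barton [21] solve the equations for $\mathbf z=\mathbf x(\mathbf p)$, relax the implicit function $\mathbf x$, and branch on $\mathbf p$ alone. They prove finite convergence, given an interval that contains a unique solution branch. Their appendix describes the computation of such intervals as an open topic.

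Selective branching had been considered earlier [7]. Later work produced other relaxations of implicit functions [4,24] and analysed convergence orders [12]. None of these results bounds the cost by a polynomial in $n$, and such a bound is not automatic. The graph of $\mathbf x$ can be exponentially long when $d=1$, and the Jacobian can be singular along it.

This paper shows that, when $\mathbf b$ carries a small amount of noise, both difficulties are controlled by one count. The *branch number* $N$ bounds the number of solutions of the model after a small linear term from a fixed cone is added. For analytic data with bound $H$ and noise of size $\sigma$, put $\Gamma=(n+d)H/\sigma$. The following hold with probability at least $1-\theta$.

1. The solution manifold has volume and condition number at most $(\Gamma^dN/\theta)^{O(1)}$ (Theorem 3.5). No convexity, monotonicity or sparsity is assumed.
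2. Given one solution, its connected component can be covered by boxes that each contain a unique implicit function, in $(\Gamma^dN/\theta)^{O(d)}$ real operations (Theorem 4.3). The independent variables may change from box to box. Optimizing globally over the component, to tolerance $\epsilon$, costs a further factor $((n_g+1)\log(2/\epsilon))^{O(d)}$ (Theorem 4.5).
3. If uniqueness survives the linear terms and no solution meets the boundary of $X$, this solves (1) (Theorem 4.6). Under a stability condition and a boundary condition, the initial solution can be computed too (Theorem 4.7). This covers nonexpansive fixed-point models, with no bound on a contraction factor or an inverse Jacobian.

These are guarantees for the perturbed program, in the sense of smoothed analysis [2,20]. Section 5 shows that (1) is NP-hard for $d=1$ if the noise is exponentially small, or if only the uniqueness and regularity assumed in [21] are available.

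The closest earlier result to Theorem 3.5 is the quantitative Sard theorem of Yomdin [25], from which the plan of approximating by polynomials and selecting one nearly critical point per fibre is taken. Its constants depend on the dimension. The explicit version in [15, Theorem G] has a factor exponential in the number of variables. The new point here is that this factor can be replaced by $N\Gamma^{O(d)}$.

Random right-hand sides underlie probability-one homotopies [5], which have no complexity bound in general. The condition estimates of [3,19] use integral geometry but randomize all coefficients of a polynomial system. Lemma 3.3 has a precedent in the integrability of Jacobian minors of monotone maps [1]. Algorithm 1 combines multi-parameter continuation [11] with contraction certificates as in [6,13]. For paths, Lee [14] bounds the cost of certified tracking by a weighted length, a quantity of the kind that Theorem 3.5 controls.

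Section 2 collects the background. Section 3 treats the geometry, Section 4 the algorithms, and Section 5 the examples.

## 2. Background

### 2.1 Notation and data

Let $n,d\ge1$, $m=n+d$, $\mathbf y=(\mathbf z,\mathbf p)$ and $Y=X\times P$. The symbol $\|\cdot\|$ denotes the maximum norm and its induced matrix norm. The $n\times m$ Jacobian of $\mathbf h$ is $\mathbf h'$, and its first $n$ columns form $\mathbf J$. The smallest of the $n$ singular values of $\mathbf h'(\mathbf y)$ is $s(\mathbf y)$. Put
$$Q_j=[-1+j/H,\,1-j/H]^m,\qquad Q=Q_0.$$

The following is assumed throughout.

**Assumption 2.1** A number $H\ge8$ is known such that $Y\subset Q_4$. The function $f$ and all components of $\mathbf g$ and $\mathbf h$ are real on $Q$. They are holomorphic, with modulus at most $H$, at all points of $\mathbb C^m$ at distance less than $1/H$ from $Q$.

For polynomial data, the analytic requirement holds once $H$ exceeds the degree and three times the sum of the absolute values of the coefficients. With $L=8m^2H^3$, Cauchy's estimates give

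$$\|\mathbf h'(\mathbf y)\|\le L,\qquad \|\mathbf h'(\mathbf y)-\mathbf h'(\hat{\mathbf y})\|\le L\|\mathbf y-\hat{\mathbf y}\| \tag{2}$$

at complex points within $1/(2H)$ of $Q$.

Fix $\sigma\in(0,1]$ and let $\mathbf b$ be uniformly distributed on $B=[-\sigma,\sigma]^n$. Put
$$B'=(1+1/n)B,\qquad \Gamma=mH/\sigma,\qquad M_{\mathbf b}=\{\mathbf y\in Q:\mathbf h(\mathbf y)=\mathbf b\}.$$
All constants in $O(\cdot)$ are absolute. An *operation* is an evaluation of $f$, $\mathbf g$, $\mathbf h$ or $\mathbf h'$ in $Q$, or an arithmetic operation, square root or comparison of real numbers.

### 2.2 Polynomials

**Lemma 2.2** *Let $\varphi$ be a real polynomial of degree at most $k$, where $k\ge1$.*

(a) *In one variable, $|\varphi(0)|\le2\max_{1\le j\le4k^2}|\varphi(j\tau/(4k^2))|$ for every $\tau>0$.*

(b) *In $d$ variables, the maximum of $|\varphi|^{1/2}$ on a cube is at most $(8k^2)^d$ times its mean on that cube.*

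*Proof* On an interval of length $\tau$, Markov's inequality gives $|\varphi'|\le2k^2\max|\varphi|/\tau$. Hence $|\varphi|\ge\frac12\max|\varphi|$ at all points of the interval within $\tau/(4k^2)$ of a maximizer. This proves (a), and (b) for $d=1$. The general case follows one coordinate at a time. ■

Suppose that a function of $k$ variables is holomorphic and bounded by $H$ near the product of $k$ ellipses $\{\cos\zeta:|\operatorname{Im}\zeta|\le\alpha\}$. By [23, Theorem 8.1], applied in each variable, its coefficient of the tensor Chebyshev polynomial $T_\nu$ has modulus at most

$$2^kHe^{-\alpha|\nu|}. \tag{3}$$

**Lemma 2.3** *For $0<\xi<1$ there is a real polynomial map $\tilde{\mathbf h}$ of degree at most $D=O(Hm\log H+H\log(1/\xi))$ such that all entries of $\mathbf h-\tilde{\mathbf h}$ and $\mathbf h'-\tilde{\mathbf h}'$ have modulus at most $\xi$ on $Q$.*

*Proof* Apply (3) with $\alpha=1/(2H)$, which is allowed because $\sinh\alpha<1/H$. Discard the terms with $|\nu|>D$. On $Q$, each discarded $T_\nu$ and its first partial derivatives are bounded by $|\nu|^2$. The errors are therefore at most
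$$2^mH\sum_{|\nu|>D}|\nu|^2e^{-\alpha|\nu|}\le H^{O(m)}e^{-\alpha D/3}.\qquad■$$

**Theorem 2.4**

(a) (Bézout) *A system of $k$ polynomial equations of degree at most $D$ in $k$ unknowns has at most $D^k$ nonsingular solutions.*

(b) (Milnor [17, Theorem 3]) *A subset of $\mathbb R^k$ defined by weak polynomial inequalities whose degrees sum to $D$ has at most $(2+D)^k$ connected components.*

(c) (Renegar [18]) *Solvability of $l$ polynomial inequalities of degree at most $D$, $D\ge2$, in $k$ real unknowns can be decided in $(lD)^{O(k)}$ operations.*

### 2.3 Measure and degree

The area and coarea formulas [8, §3.2] and the classical Sard theorem are used freely. Hausdorff measure is denoted by $\mathcal H^k$. Two further facts are needed.

- If $\Psi$ is smooth on a submanifold of $\mathbb R^m$, then for almost every $\mathbf a$, all critical points of $\Psi(\mathbf y)+\mathbf a^{\mathrm T}\mathbf y$ on the submanifold are nondegenerate [10, §1.7].
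- If a continuous injective map of the closure of a bounded open set $\Omega\subset\mathbb R^n$ into $\mathbb R^n$ has a zero in $\Omega$, then its Brouwer degree at zero is $\pm1$ [16, §3.3].

## 3. Solution manifolds of perturbed systems

### 3.1 The branch number

**Definition 3.1** The model has *branch number at most* $N$, where $N\ge1$, if there is a matrix $\mathbf A_0$ with $\|\mathbf A_0\|\le1$ and the following property. Whenever $\mathbf p\in[-1,1]^d$, $0<t\le1/H$ and $\|\mathbf A-\mathbf A_0\|\le1/H$, the map

$$\mathbf z\mapsto\mathbf h(\mathbf z,\mathbf p)+t\mathbf A\mathbf z,\qquad \mathbf z\in[-1,1]^n, \tag{4}$$

takes each value at no more than $N$ points where its Jacobian is nonsingular. The model is *robustly unique* if, for some such $\mathbf A_0$, all the maps (4) are injective. In that case one may take $N=1$.

Nothing is required at $t=0$. The algorithms below use neither $N$ nor $\mathbf A_0$.

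A model with $\|\mathbf h(\mathbf z,\mathbf p)-\mathbf h(\hat{\mathbf z},\mathbf p)\|\ge\|\mathbf z-\hat{\mathbf z}\|/H$ on $Q$ is robustly unique with $\mathbf A_0=\mathbf 0$. The next result gives examples that may be singular.

**Proposition 3.2** *The model is robustly unique if, on $Q$ and for all $t>0$,*

$$\|\mathbf h(\mathbf z,\mathbf p)-\mathbf h(\hat{\mathbf z},\mathbf p)+t(\mathbf z-\hat{\mathbf z})\|\ge\frac{2t}H\|\mathbf z-\hat{\mathbf z}\|. \tag{5}$$

*For $H\ge2n$, (5) holds if $\mathbf h=\mathbf z-\boldsymbol\phi$ and each $\boldsymbol\phi(\cdot,\mathbf p)$ is nonexpansive in an $\ell_q$ norm, $1\le q\le\infty$. It also holds if each $\mathbf h(\cdot,\mathbf p)$ is monotone.*

*Proof* Take $\mathbf A_0=\mathbf I$. Replacing $\mathbf I$ by $\mathbf A$ changes the left side of (5) by at most $(t/H)\|\mathbf z-\hat{\mathbf z}\|$, so (4) is injective.

In the nonexpansive case, the triangle inequality shows that the vector on the left of (5) has $\ell_q$ norm at least $t\|\mathbf z-\hat{\mathbf z}\|_q$. In the monotone case the same holds with $q=2$. Now use $\|\cdot\|\le\|\cdot\|_q\le n\|\cdot\|$. ■

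For the rest of Sections 3 and 4, the branch number is assumed to be at most $N$.

### 3.2 Integrals of minors

A bound on the number of solutions controls the integral of $|\det\mathbf J|$. The linear perturbations extend this control to the smaller minors. The minor of order zero is taken to be 1.

**Lemma 3.3** *Let $\mu$ be a minor of order $n-k$, where $0\le k\le n$. For every $\mathbf p\in[-1,1]^d$,*
$$\int_{\{\mathbf z\in[-1,1]^n:\ \mathbf h(\mathbf z,\mathbf p)\in B'\}}|\mu(\mathbf J(\mathbf z,\mathbf p))|\,d\mathbf z\le\Gamma^{3k+2}N\operatorname{vol}B.$$

*Proof* Let $i_1,\dots,i_k$ be the deleted rows and $l_1,\dots,l_k$ the deleted columns. For $\omega\in\{-1,1\}^k$, put
$$\mathbf A_\omega=\mathbf A_0+H^{-1}\sum_{a=1}^k\omega_a\mathbf e_{i_a}\mathbf e_{l_a}^{\mathrm T}.$$
The rows are distinct, so $\|\mathbf A_\omega-\mathbf A_0\|\le1/H$. The determinant of $\mathbf J+t\mathbf A_\omega$ is affine in each $\omega_a$, and the coefficient of $\omega_1\cdots\omega_k$ is $\pm(t/H)^k\mu(\mathbf J+t\mathbf A_0)$. Hence
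$$|\mu(\mathbf J+t\mathbf A_0)|\le(H/t)^k\,2^{-k}\sum_\omega|\det(\mathbf J+t\mathbf A_\omega)|.$$

Let $0<t\le\tau:=\sigma/(2nH)$. The map $\mathbf h+t\mathbf A_\omega\mathbf z$ sends the domain of integration into $(1+2/n)B$. By the area formula and Definition 3.1, each determinant on the right has absolute integral at most $e^2N\operatorname{vol}B$.

Finally, $\mu(\mathbf J+t\mathbf A_0)$ is a polynomial in $t$ of degree at most $n$. Lemma 2.2(a) gives
$$|\mu(\mathbf J)|\le2\sum_{j=1}^{4n^2}|\mu(\mathbf J+t_j\mathbf A_0)|,\qquad t_j=\frac{j\tau}{4n^2}.$$
The required integral is thus at most $8e^2n^2(8n^3H^2/\sigma)^kN\operatorname{vol}B$. Since $H\ge8$, the claim follows. ■

**Lemma 3.4** *Let $w(\mathbf y)$ be the sum of the absolute values of all minors of $\mathbf h'(\mathbf y)$ of orders $n$ and $n-1$. Then*
$$\int_{Q\cap\mathbf h^{-1}(B')}w\,d\mathbf y\le\Gamma^{O(d)}N\operatorname{vol}B.$$

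*Proof* There are at most $2m^{d+2}$ such minors. Expand each along its parameter columns. This gives at most $n^d$ terms, each bounded by $L^d$ times the absolute value of a minor of $\mathbf J$ of order at least $n-d-1$. Apply Lemma 3.3 and integrate over $\mathbf p$. ■

### 3.3 Volume and conditioning

**Theorem 3.5** *Suppose that Assumption 2.1 holds and the branch number is at most $N$. For $\mathbf b$ uniform on $B$ and $0<\eta\le1/8$,*

$$\mathbb E\,\mathcal H^d(M_{\mathbf b})\le\Gamma^{O(d)}N, \tag{6}$$

$$\Pr\{s(\mathbf y)\le\eta\text{ for some }\mathbf y\in M_{\mathbf b}\cap Q_3\}\le(\Gamma\log(1/\eta))^{O(d)}N\eta. \tag{7}$$

*Proof* The coarea Jacobian $\det(\mathbf h'\mathbf h'^{\mathrm T})^{1/2}$ is at most $w$, by the Cauchy–Binet formula. Thus (6) follows from the coarea formula and Lemma 3.4.

For (7), put $\Lambda=\Gamma\log(1/\eta)$ and $\xi=\exp(-\Lambda^c)$ with $c\ge2$. Take $\tilde{\mathbf h}$ from Lemma 2.3, so that $D=O(\Lambda^{c+1})$. Every approximation error below has the form
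$$\xi(\Gamma D)^{O(m)}\le\exp\bigl(-\Lambda^c+O(c\Lambda\log\Lambda)\bigr),$$
with constants independent of $c$. Fix the absolute constant $c$ so that all these errors are at most $\eta$. In particular, $D=\Lambda^{O(1)}$, $m\xi\le\eta$ and $\xi\le\sigma/(2n)$.

*Step 1: reduction to the polynomial map.* Let $Z$ be the set of points of $Q_3$ where $\tilde{\mathbf h}'$ has a singular value at most $2\eta$. Put $W=\tilde{\mathbf h}(Z)$ and
$$W_j=W+[-\xi,\xi]^j\times\{0\}^{n-j},\qquad 0\le j\le n.$$
The event in (7) implies $\mathbf b\in W_n$.

Consider a line parallel to a coordinate axis. Its intersection with $W_j$ is a continuous image of the set of triples $(\mathbf y,\boldsymbol\lambda,\mathbf e)$ such that $\tilde{\mathbf h}(\mathbf y)+\mathbf e$ lies on the line and
$$\mathbf y\in Q_3,\quad \|\boldsymbol\lambda\|_2^2=1,\quad \|\boldsymbol\lambda^{\mathrm T}\tilde{\mathbf h}'(\mathbf y)\|_2^2\le4\eta^2,\quad \mathbf e\in[-\xi,\xi]^j\times\{0\}^{n-j}.$$
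These are $O(m)$ weak inequalities of degree at most $2D$ in at most $3m$ variables. By Theorem 2.4(b), the intersection has at most $(mD)^{O(m)}$ components.

On a line parallel to axis $j+1$, passing from $W_j$ to $W_{j+1}$ adds length at most $2\xi$ per component. All the $W_j$ lie in $[-2H,2H]^n$. Hence
$$\operatorname{vol}(W_n\setminus W)\le\xi(\Gamma D)^{O(m)}\operatorname{vol}B\le\eta\operatorname{vol}B.$$
It remains to bound $\operatorname{vol}(W\cap B)$.

*Step 2: selecting a point on each fibre by $d$ equations.* Let $\Delta$ and $\Delta_1$ be the sums of the squares of the minors of $\tilde{\mathbf h}'$ of orders $n$ and $n-1$, respectively. Where $\Delta>0$, the quotient $\Delta_1/\Delta$ is the sum of the inverse squares of the singular values. Put
$$\chi(\mathbf y)=1-\sum_{i=1}^m\Bigl(\frac{y_i}{1-2/H}\Bigr)^{2m\lceil H\rceil},\qquad \Psi=\chi\frac{\Delta_1}{\Delta}+\mathbf a^{\mathrm T}\mathbf y.$$
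Then $\chi\le1$ and $\{\chi\ge0\}\subset Q_2$. On $Q_3$, $\chi\ge1-me^{-2m}\ge1/2$.

For almost every $\mathbf b$, the fibre $F_{\mathbf b}=\tilde{\mathbf h}^{-1}(\mathbf b)$ is a $d$-manifold on which $\Delta>0$. For each such $\mathbf b$ and almost every $\mathbf a$, the critical points of $\Psi$ on $F_{\mathbf b}$ are nondegenerate. The exceptional pairs $(\mathbf a,\mathbf b)$ form a semialgebraic, hence measurable, set. By Fubini's theorem, one vector $\mathbf a$ with $\|\mathbf a\|_1\le1$ works for almost every $\mathbf b$. Fix this $\mathbf a$, and take such a $\mathbf b$ in $W$.

Maximize $\Psi$ over the compact set $F_{\mathbf b}\cap\{\chi\ge0\}$. This set meets $Z$, so the maximum is at least $1/(8\eta^2)-1\ge7$. Where $\chi=0$, one has $\Psi\le1$. A maximizer $\mathbf y$ therefore has $\chi(\mathbf y)>0$ and is a nondegenerate critical point. At this point,

$$\frac{\Delta_1}{\Delta}\ge\frac1{8\eta^2}-2\ge\frac1{16\eta^2}. \tag{8}$$

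Append the polynomial row $\Delta^2\nabla\Psi^{\mathrm T}$ to $\tilde{\mathbf h}'$. For a set $S$ of $d$ coordinates and $j\in S$, let $G_{S,j}$ be the determinant formed by column $j$ and the $n$ columns outside $S$. This defines a polynomial map $\mathbf G_S:\mathbb R^m\to\mathbb R^d$ of degree at most $D_1=\Lambda^{O(1)}$.

Choose $S$ so that the columns of $\tilde{\mathbf h}'(\mathbf y)$ outside $S$ are independent. The coordinates in $S$ then parametrize $F_{\mathbf b}$ near $\mathbf y$. By the Schur complement formula, $G_{S,j}$ restricted to the fibre is a nonvanishing function times $\partial_j(\Psi|F_{\mathbf b})$. Since $\mathbf y$ is a nondegenerate critical point, it lies on the $n$-manifold
$$\Sigma_S=\{\mathbf G_S=\mathbf 0,\ \operatorname{rank}\mathbf G_S'=d\}.$$

Put $\Sigma_S^*=\Sigma_S\cap Q_2\cap\tilde{\mathbf h}^{-1}(B)$. The Jacobian of $\tilde{\mathbf h}|\Sigma_S$ is at most $\sqrt\Delta$. The area formula, applied to the part of $\Sigma_S^*$ where (8) holds, gives

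$$\operatorname{vol}(W\cap B)\le4\eta\sum_S\int_{\Sigma_S^*}\sqrt{\Delta_1}\,d\mathcal H^n. \tag{9}$$

*Step 3: from the surface integral to a volume integral.* For a set $S'$ of $d$ coordinates, let $\pi_{S'}$ delete those coordinates. The squares of the Jacobians of the maps $\pi_{S'}|\Sigma_S$ sum to one, so the Jacobians themselves sum to at least one. By the area formula,
$$\int_{\Sigma_S^*}\sqrt{\Delta_1}\,d\mathcal H^n\le\sum_{S'}\int_{[-1,1]^n}\sum_{\mathbf y}\sqrt{\Delta_1(\mathbf y)}\,d\mathbf v.$$
The inner sum runs over the $\mathbf y\in\Sigma_S^*$ with $\pi_{S'}\mathbf y=\mathbf v$ at which $\partial\mathbf G_S/\partial\mathbf y_{S'}$ is nonsingular. These are nonsingular solutions of $d$ equations in $d$ unknowns, so there are at most $D_1^d$ of them. This is why the exponent in (7) is $d$ and not $n$.

For each such $\mathbf y$, consider the $d$-cube in $\pi_{S'}^{-1}(\mathbf v)$ with centre $\mathbf y$ and radius $\sigma/(2nL)$. By (2) and $\xi\le\sigma/(2n)$, it lies in $Q\cap\mathbf h^{-1}(B')$. Lemma 2.2(b) on this cube yields
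$$\sqrt{\Delta_1(\mathbf y)}\le\Lambda^{O(d)}\int_{\pi_{S'}^{-1}(\mathbf v)\cap Q\cap\mathbf h^{-1}(B')}\sqrt{\Delta_1}\,d\mathcal H^d.$$
There are at most $m^d$ choices for each of $S$ and $S'$. Thus (9) and Fubini's theorem give
$$\operatorname{vol}(W\cap B)\le\eta\,\Lambda^{O(d)}\int_{Q\cap\mathbf h^{-1}(B')}\sqrt{\Delta_1}\,d\mathbf y.$$

On $Q$, $\sqrt{\Delta_1}\le w+\xi\Gamma^{O(m)}$. The second term has integral at most $\eta\operatorname{vol}B$, and Lemma 3.4 bounds the first. Together with Step 1, this proves (7). ■

*Remark 1* Bound (7) concerns the full Jacobian $\mathbf h'$. No such bound holds for $\mathbf J$, as Example 5.1 shows. The algorithm must therefore be free to choose its independent variables.

## 4. Enclosure and global optimization

### 4.1 Charts

For $\kappa\ge1$, put
$$R=\frac1{2\kappa L},\qquad r=\frac R{4\kappa L},\qquad \delta=\frac r{32\kappa L}.$$
Given a set $S$ of $d$ coordinates, write $\mathbf y=(\mathbf v,\mathbf u)$, where $\mathbf u$ consists of the coordinates in $S$.

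**Definition 4.1** A point $\mathbf y^0=(\mathbf v^0,\mathbf u^0)\in Q_3$ is a *centre* for $S$ if $\mathbf K=\partial\mathbf h/\partial\mathbf v(\mathbf y^0)$ is nonsingular and
$$\|\mathbf K^{-1}\|\le\kappa,\qquad \|\mathbf h(\mathbf y^0)-\mathbf b\|\le L\delta.$$
Its *chart* is the box $V\times U$, where $V=\mathbf v^0+[-R,R]^n$ and $U=\mathbf u^0+[-r,r]^d$.

**Lemma 4.2** *For every complex $\mathbf u$ with $\|\mathbf u-\mathbf u^0\|\le r$, the equation $\mathbf h(\mathbf v,\mathbf u)=\mathbf b$ has exactly one solution $\mathbf v=\mathbf x(\mathbf u)$ within $R$ of $\mathbf v^0$. The iteration*

$$\mathbf v\mapsto\mathbf v-\mathbf K^{-1}(\mathbf h(\mathbf v,\mathbf u)-\mathbf b), \tag{10}$$

*started at $\mathbf v^0$, converges to it with ratio $1/2$. The function $\mathbf x$ is holomorphic, real on $U$ and $2\kappa L$-Lipschitz, and $\|\mathbf x(\mathbf u^0)-\mathbf v^0\|\le r/16$.*

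*Proof* By (2), the derivative of (10) in $\mathbf v$ has norm at most $\kappa LR=1/2$ on the polydisc of radius $R$. The point $\mathbf v^0$ moves by at most $\kappa L(\delta+r)\le R/2$. Thus (10) is a contraction of the polydisc into itself. Its iterates are holomorphic in $\mathbf u$, real on $U$, and uniformly convergent.

The map (10) is $\kappa L$-Lipschitz in $\mathbf u$, and at $\mathbf u^0$ it moves $\mathbf v^0$ by at most $r/32$. The two estimates follow. ■

### 4.2 Enclosure algorithm

Suppose that a point $\mathbf y^*\in M_{\mathbf b}\cap Y$ is available to any requested accuracy. Let $\mathcal C$ be its connected component in $M_{\mathbf b}\cap Y$.

**Algorithm 1** Set $\kappa:=1$.

1. *Initialization.* Empty the list of centres. Let the stack consist of one point within $\delta$ of $\mathbf y^*$.
2. *Selection.* If the stack is empty, stop. Otherwise remove a point $\mathbf y$ from it. If $\mathbf y$ is farther than $r$ from $Y$, or within $r/2$ of a listed centre, repeat this step.
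3. *Choice of variables.* Try all sets $S$ of $d$ coordinates. If $\mathbf y$ is a centre for none of them, double $\kappa$ and go to 1.
4. *Expansion.* List $\mathbf y$ with its chart. Choose a regular grid in $U$ that comes within $\delta$ of every point of $U$. At each grid point $\mathbf u$, compute $(\mathbf x(\mathbf u),\mathbf u)$ to accuracy $\delta$ by (10), and put the result on the stack. Go to 2.

**Theorem 4.3** *Suppose that Assumption 2.1 holds and the branch number is at most $N$, and let $0<\theta<1$. Whenever Algorithm 1 stops, every point of $\mathcal C$ is within $3r/4$ of a listed centre, and so lies on the graph in its chart. With probability at least $1-\theta$, for every choice of $\mathbf y^*$, the algorithm stops with $\kappa\le(\Gamma^dN/\theta)^{O(1)}$ after $(\Gamma^dN/\theta)^{O(d)}$ operations.*

*Proof* *Correctness.* Let $\mathcal O$ be the set of points of $M_{\mathbf b}\cap Y$ at distance less than $3r/4$ from a listed centre. It is relatively open and contains $\mathbf y^*$.

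A point of its closure lies in a chart. It is therefore within $2\kappa L\delta+\delta\le r/8$ of a point that was put on the stack. The latter is within $r$ of $Y$, so at termination it is within $r/2$ of a listed centre. Since $r/8+r/2<3r/4$, the set $\mathcal O$ is also closed. Hence $\mathcal C\subset\mathcal O$.

*Number of charts.* In each chart, the graph over $\|\mathbf u-\mathbf u^0\|\le\delta$ lies within $r/8$ of the centre and has $\mathcal H^d$-measure at least $(2\delta)^d$. The centres are more than $r/2$ apart, so these pieces of $M_{\mathbf b}$ are disjoint. For each $\kappa$, at most $(2\delta)^{-d}\mathcal H^d(M_{\mathbf b})$ centres are listed. Including the distance tests, the work for this $\kappa$ is at most
$$(\kappa\Gamma)^{O(d)}\bigl(1+\mathcal H^d(M_{\mathbf b})\bigr)^2.$$

*Final value of $\kappa$.* Suppose that $s>\eta$ on $M_{\mathbf b}\cap Q_3$ and $\kappa\ge2m^2/\eta$. A point $\mathbf y$ that reaches Step 3 lies in $Q_3$ and is within $\delta$ of $M_{\mathbf b}\cap Q_3$. By (2), its residual is at most $L\delta$, and $s(\mathbf y)\ge\eta-\sqrt nL\delta\ge\eta/2$.

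Choose $n$ columns $\mathbf K$ of $\mathbf h'(\mathbf y)$ with the largest absolute determinant. By Cramer's rule, the entries of $\mathbf K^{-1}\mathbf h'(\mathbf y)$ have modulus at most one, so this matrix has spectral norm at most $m$. The smallest singular value of $\mathbf K$ is thus at least $\eta/(2m)$. Hence $\|\mathbf K^{-1}\|\le\kappa$ and Step 3 succeeds. It follows that $\kappa$ never exceeds $4m^2/\eta$.

Finally, since $d\le\Gamma$, the right side of (7) is at most $\Gamma^{O(d)}N\sqrt\eta$. It is at most $\theta/2$ for some $\eta$ with $1/\eta=(\Gamma^dN/\theta)^{O(1)}$. By (6), $\mathcal H^d(M_{\mathbf b})\le\Gamma^{O(d)}N/\theta$ outside an event of probability $\theta/2$. Summing the work over the values of $\kappa$ completes the proof. ■

### 4.3 Optimization on the charts

Let $\hat{\mathbf g}\le\mathbf 0$ consist of $\mathbf g\le\mathbf 0$ and the $2m$ bounds that define $Y$.

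**Definition 4.4** Let $0<\epsilon\le1/2$. An *$\epsilon$-solution* of (1) on $\mathcal C$ is one of the following.

- A correct statement that $\mathcal C$ contains no feasible point.
- A lower bound $\beta$ for $f$ on the feasible points of $\mathcal C$, together with a point $\mathbf y$ such that $\mathbf h(\mathbf y)=\mathbf b$, $\max_j\hat g_j(\mathbf y)\le\epsilon$ and $f(\mathbf y)\le\beta+\epsilon$.

The point is specified by a chart and a value of $\mathbf u$, so (10) evaluates it to any accuracy.

**Theorem 4.5** *Under the hypotheses of Theorem 4.3, and given $\mathbf y^*$, an $\epsilon$-solution on $\mathcal C$ can be computed with probability at least $1-\theta$ in*

$$\left(\frac{\Gamma^dN(n_g+1)\log(2/\epsilon)}{\theta}\right)^{O(d)} \tag{11}$$

*operations. The answer is correct for every $\mathbf b$ for which the computation stops.*

*Proof* Run Algorithm 1. In each chart, the *reduced functions* $f(\mathbf x(\mathbf u),\mathbf u)$ and $\hat g_j(\mathbf x(\mathbf u),\mathbf u)$ are holomorphic and bounded by $H$ for $\|\mathbf u-\mathbf u^0\|<r$. By Theorem 4.3, only $U'=\mathbf u^0+[-3r/4,3r/4]^d$ needs to be searched.

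Scale $U'$ to $[-1,1]^d$. The polydisc then has radius $4/3$, so (3) applies with $\alpha=\log2$. Interpolate on the tensor Chebyshev grid of degree $k$ in each variable, with $k$ a power of two. The interpolant of every $T_\nu$ is bounded by one [23, Chapter 4]. Hence the error is at most twice the sum of the moduli of the omitted coefficients, which gives the bound $d4^dH2^{-k}$.

Errors in the interpolation data are amplified by at most $(2k+2)^d$, and (10) reduces them geometrically. Thus $k=O(d+\log(H/\epsilon))$ yields polynomials $\tilde f,\tilde g_j$ within $\epsilon/8$ of the reduced functions on $U'$.

In each chart, let
$$E=\{\mathbf u\in U':\tilde g_j(\mathbf u)\le\epsilon/8\text{ for all }j\}.$$
These sets represent all feasible points of $\mathcal C$. Test them for emptiness by Theorem 2.4(c), and report infeasibility if all are empty.

Otherwise, bisection with the same test finds $\gamma$ such that the least value of $\tilde f$ over all the sets $E$ lies in $[\gamma,\gamma+\epsilon/8]$. Then $\beta=\gamma-\epsilon/8$ is a valid lower bound. Bisection of the coordinates finds a box in some $U'$, of width at most $\epsilon r/(32dH)$, that meets $E\cap\{\tilde f\le\gamma+\epsilon/8\}$.

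The first partial derivatives of the reduced functions are at most $4H/r$ on $U'$, so these functions vary by at most $\epsilon/8$ on the box. Any of its points gives $f\le\beta+\epsilon/2$ and $\hat g_j\le3\epsilon/8$. Each test costs $((n_g+m)dk)^{O(d)}$ operations, and each chart needs $O(d\log(dH/\epsilon))$ tests. This gives (11). ■

*Remark 2* The charts also supply the input required by the relaxations of [21] when $\mathbf h$ and $\mathbf h'$ are factorable. Assumption 3.14 of that paper holds on $V\times U$, with $\mathbf u$ as the parameter, the interval hull of the Jacobian as its enclosure, and $\mathbf K^{-1}$ as the preconditioner.

### 4.4 Completeness and the initial solution

An $\epsilon$-solution on $\mathcal C$ is an $\epsilon$-solution of (1) itself when $\mathcal C=M_{\mathbf b}\cap Y$. The argument for connected fibres in the next proof is that of Gowda and Sznajder [9] for limits of injective maps.

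**Theorem 4.6** *Suppose that Assumption 2.1 holds, the model is robustly unique, and $\mathbf h(\partial X\times P)\cap B=\emptyset$. Then $M_{\mathbf b}\cap Y$ is connected for every $\mathbf b\in B$. Consequently, given one of its points, an $\epsilon$-solution of (1) can be computed with probability at least $1-\theta$ within the bound (11) with $N=1$.*

*Proof* Let $Z_{\mathbf p}=\{\mathbf z\in X:\mathbf h(\mathbf z,\mathbf p)=\mathbf b\}$, a compact subset of $\operatorname{int}X$. Let $\Omega\subset X$ be an open set that contains some $\mathbf z^1\in Z_{\mathbf p}$ and whose boundary misses $Z_{\mathbf p}$. For small $t>0$, the injective maps
$$\mathbf z\mapsto\mathbf h(\mathbf z,\mathbf p)-\mathbf b+t\mathbf A_0(\mathbf z-\hat{\mathbf z}),\qquad \hat{\mathbf z}\in X,$$
all have the same degree on $\Omega$ as $\mathbf h(\cdot,\mathbf p)-\mathbf b$. The choice $\hat{\mathbf z}=\mathbf z^1$ shows that this degree is $\pm1$.

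Each of these maps therefore has a zero in $\Omega$. If $\hat{\mathbf z}\in Z_{\mathbf p}$, injectivity forces that zero to be $\hat{\mathbf z}$. Thus $Z_{\mathbf p}\subset\Omega$, which proves that $Z_{\mathbf p}$ is connected.

If one $Z_{\mathbf p}$ is nonempty, take $\Omega=\operatorname{int}X$. The degree is independent of $\mathbf p\in P$, so every $Z_{\mathbf p}$ is nonempty. The compact set $M_{\mathbf b}\cap Y$ then projects onto the connected set $P$ with connected fibres, and is connected. Apply Theorem 4.5. ■

**Theorem 4.7** *Suppose that Assumption 2.1 and (5) hold, and that a point $\mathbf z^0\in\operatorname{int}X$ is known with*

$$\mathbf h(\mathbf z,\mathbf p)+t(\mathbf z-\mathbf z^0)\notin B\qquad\text{for all }\mathbf z\in\partial X,\ \mathbf p\in P,\ t\ge0. \tag{12}$$

*Then the conclusion of Theorem 4.6 holds without a given solution. In particular, this applies when $H\ge2n$, $\mathbf h=\mathbf z-\boldsymbol\phi$, the map $\boldsymbol\phi$ is $\ell_q$-nonexpansive in $\mathbf z$ on $Q$, and $\boldsymbol\phi(Y)+B\subset\operatorname{int}X$.*

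*Proof* The hypotheses of Theorem 4.6 hold, so Step 1 of Algorithm 1 needs only some point within $\delta$ of $M_{\mathbf b}\cap Y$. Fix $\mathbf p^0\in P$ and omit it from the notation. By (12) and homotopy to $\mathbf z-\mathbf z^0$, the equation
$$\mathbf h(\mathbf z)+t(\mathbf z-\mathbf z^0)=\mathbf b$$
has a solution $\mathbf z_t\in X$ for every $t>0$. By (5), it is unique in $[-1,1]^n$. Every limit point of $\mathbf z_t$ as $t\to0$ solves the model in $X$.

*Computing $\mathbf z_t$.* Let $t\le1$ and $t',t''\ge t$. Inequality (5) gives
$$\|(\mathbf J+t'\mathbf I)^{-1}\|\le H/t,\qquad \|\mathbf z_{t'}-\mathbf z_{t''}\|\le(H/t)|t'-t''|,\qquad \|\mathbf z_{t'}-\mathbf z^0\|\le H^2/t'.$$
Put $R'=t/(2HL)$. By (2), a Newton step from within $R'/2$ of $\mathbf z_{t'}$ at least halves the error. Start from $\mathbf z^0$ at $t'=2H^2/R'$, and lower $t'$ to $t$ in steps of at most $tR'/(4H)$, with one Newton step each time. The error stays at most $R'/2$. Further Newton steps give accuracy $\rho\in(0,1)$, at a total cost of $(\Gamma/t)^{O(1)}\log(2/\rho)$ operations.

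*A certificate.* Suppose that $\tilde{\mathbf z}\in X$, $0<\rho\le R$, and

$$\|\mathbf J(\tilde{\mathbf z})^{-1}\|\le\kappa,\qquad \|\mathbf h(\tilde{\mathbf z})-\mathbf b\|\le\rho/(4\kappa). \tag{13}$$

For $0<t\le\rho/(8\kappa)$, the map
$$\mathbf z\mapsto\mathbf z-\mathbf J(\tilde{\mathbf z})^{-1}\bigl(\mathbf h(\mathbf z)-\mathbf b+t(\mathbf z-\mathbf z^0)\bigr)$$
sends the cube of radius $\rho$ about $\tilde{\mathbf z}$ into itself, because $\rho/2+\rho/4+2\kappa t\le\rho$. Brouwer's theorem and uniqueness give $\|\mathbf z_t-\tilde{\mathbf z}\|\le\rho$.

*The initialization.* Put $\rho_0=\delta/(8\kappa L)$ and $t=\rho_0/(8\kappa)$. Compute $\tilde{\mathbf z}\in X$ within $\rho_0$ of $\mathbf z_t$, projecting onto $X$ if necessary. Accept it if (13) holds with $\rho=\delta$, and otherwise double $\kappa$. Letting $t\to0$ in the certificate shows that an accepted point is within $\delta$ of a solution in $X$.

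Suppose that a solution $\mathbf z^*\in X$ has $\|\mathbf J(\mathbf z^*)^{-1}\|\le\kappa/2$. The certificate at $\mathbf z^*$, with $\rho=\rho_0$, gives $\|\tilde{\mathbf z}-\mathbf z^*\|\le2\rho_0$. By (2), $\tilde{\mathbf z}$ is then accepted.

Almost surely, all solutions at $\mathbf p^0$ are nonsingular. By Cramer's rule, the area formula and Lemma 3.3 with $k=1$, the expected sum of $\|\mathbf J^{-1}\|$ over them is at most $n^2\Gamma^5$. Hence, with probability at least $1-\theta/2$, the point is accepted whenever $\kappa\ge4n^2\Gamma^5/\theta$. The proofs of Theorems 4.3 and 4.5, with $\theta/2$ in place of $\theta$, now give (11).

In the fixed-point case, Proposition 3.2 gives (5). An equality $(1+t)\mathbf z=\boldsymbol\phi(\mathbf z,\mathbf p)+\mathbf b+t\mathbf z^0$ with $(\mathbf z,\mathbf p)\in Y$ forces $\mathbf z\in\operatorname{int}X$, which gives (12). ■

## 5. Illustrative examples

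**Example 5.1** Let $X=P=[-1/2,1/2]$, $H=8$, $\sigma=1/64$ and
$$h(z,p)=z^3/2-p/16.$$
The map $\phi=z-h$ is nonexpansive in $z$ on $Q$, and $\phi(Y)+B\subset\operatorname{int}X$. Thus Theorem 4.7 applies.

The implicit function is $x(p)=(p/8+2b)^{1/3}$. For every $b\in B$, it has a vertical tangent at $p=-16b\in P$. No box containing that solution satisfies Assumption 3.14(3) of [21] with $p$ as the parameter. Algorithm 1 uses $z$ as the independent variable there.

**Example 5.2** This example shows the need for both robustness and noise. Sugishita and Carvalho [22] use a similar encoding of many bits in one variable, with geometric weights, for bilevel linear programs.

Let $0<\lambda\le1$, $X=[-3/4,3/4]^n$, $P=[-1/2,1/2]$, $\sigma=\lambda^n/8$ and
$$h_i(\mathbf z,p)=\lambda^i\bigl(z_i-\tfrac12\sin(80z_{i-1})\bigr),\qquad z_0=p.$$
Assumption 2.1 holds with $H=\max\{80,2n\}$. For all $p\in P$ and $\mathbf b\in B$, forward substitution gives a unique solution, with $|z_i|\le5/8$.

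Each of $P$ and $I_\pm=\pm[1/4,1/3]$ contains a full period of the sine. The substitution therefore maps each of them onto a set containing $I_+\cup I_-$. By backward induction, for every sign vector $\omega$ there is a $p\in P$ with $z_i\in I_{\omega_i}$ for all $i$. In particular, the solution curve has length at least $(2^n-1)/2$ for every $\mathbf b\in B$.

Given a 3-SAT formula in $n$ variables, impose $z_i^2\ge1/16$ for each $i$. For each clause impose
$$\pm z_i\pm z_j\pm z_k\ge-1/2,$$
with the signs of its literals. A satisfying assignment gives a feasible point, because each such sum is at least $1/4-2/3$.

Conversely, a point that violates these constraints by at most $1/100$ has $|z_i|>0.22$ for all $i$. A clause falsified by its signs would have sum below $-0.66$, so the signs satisfy the formula. Hence, for every $\mathbf b\in B$, a $1/100$-solution decides satisfiability. Two choices of $\lambda$ are of interest.

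(a) *Ordinary uniqueness is not enough.* For $\lambda=1$, the noise has size $1/8$ and $\mathbf J$ is unit lower triangular. Assumption 3.14 of [21] holds with the identity preconditioner, and an initial solution is explicit. The problem is nevertheless NP-hard. By (6), its branch number is exponential in $n$.

(b) *Exponentially small noise is not enough.* For $\lambda=1/50$, the absolute values in column $j$ of $\mathbf I-\mathbf J$ sum to at most $1-\lambda^j+40\lambda^{j+1}<1$. Thus $\boldsymbol\phi=\mathbf z-\mathbf h$ is an $\ell_1$ contraction. Also, $\phi_i+b_i$ is a strict convex combination of $z_i$ and a point of $[-5/8,5/8]$, so $\boldsymbol\phi(Y)+B\subset\operatorname{int}X$. Theorem 4.7 applies with $\log(1/\sigma)=O(n)$. Replacing $1/\sigma$ by $\log(1/\sigma)$ in its bound would give a randomized algorithm for 3-SAT with polynomially many operations.

## 6. Conclusion

For analytic models with randomly perturbed right-hand sides, the branch number controls the volume and the conditioning of the solution manifold, up to factors polynomial in $n$, $H$ and $1/\sigma$ for fixed $d$. This yields certified enclosures and global optimization in smoothed polynomial time on the component through a given solution. Under robust uniqueness and a boundary condition, that component is the whole solution set.

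The bounds hold in real arithmetic and concern the perturbed program. The exponent of $n$ is $O(d^2)$, and no practical efficiency is claimed. Whether the exponent can be lowered to $O(d)$, and whether analyticity can be replaced by finite smoothness, are left open.
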